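# Size-Free Convergence of Random Graph Embeddings: From Counting Nodes to Bounding Spectral Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random graph embeddings (RGE) represent a graph by the earth mover's distances from its $d$-dimensional spectral node embedding to $R$ random graphs. Wu et al. showed that the resulting kernel, with bandwidth $\gamma$, is uniformly $\epsilon$-accurate on graphs with at most $M$ nodes when $R$ is of order $Md\,\epsilon^{-2}\log(1+\gamma/\epsilon)$. In this paper, we show that the number of nodes need not enter the bound. For every distribution of random graphs, of any size, $O((1+\gamma^2d^2)/\epsilon^2)$ features suffice for all graphs simultaneously, and so do $\tilde O((1+\gamma^2d)/\epsilon^2)$. A lower bound on connected simple graphs shows that the factor $\gamma^2d$ is optimal up to a subpolynomial term. For the data-independent sampler of RGE, larger random graphs reduce the number of features needed: with up to $D_{\max}$ nodes per random graph, $\tilde O(\gamma^2d^2/(D_{\max}\epsilon^2)+1/\epsilon)$ features suffice.

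## 1 Introduction

Graph kernels make it possible to apply kernel machines to molecules, proteins and social networks. One successful approach embeds the nodes of each graph by eigenvectors and compares the resulting point sets by the earth mover's distance (EMD) [2]. Wu et al. [1] turned this comparison into a positive-definite kernel with an explicit feature map, the *random graph embedding* (RGE).

The cost of RGE is proportional to the number $R$ of random graphs. The main theorem of [1] guarantees uniform error $\epsilon$ with probability $1-\delta$ once $R$ is a large enough multiple of

$$\frac{Md}{\epsilon^2}\log\Big(1+\frac{16\gamma}{\epsilon}\Big)+\frac1{\epsilon^2}\log\frac2\delta ,\tag{1}$$

where $M$ bounds the number of nodes. Each feature already takes time at least linear in the graph size. Choosing $R$ by (1) therefore brings back the quadratic cost that RGE was designed to avoid. The guarantee also requires a size limit on all future test graphs.

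To remove these limitations, we use the fact that eigenvectors have unit length. The squared norms of all node embeddings of a graph add up to $d$, however many nodes there are. Only $d/\rho^2$ nodes can thus lie farther than $\rho$ from the origin, and the others can be merged at a cost of $\rho$.

Our contributions are as follows:

- For every distribution of random graphs, we replace the factor $Md\log(1+16\gamma/\epsilon)$ in (1) by $Md\log(1+\gamma^2d/M)\le\gamma^2d^2$. The latter involves neither the sizes of the data graphs and random graphs nor $\epsilon$. We also obtain the factor $\tilde O(\gamma^2d)$ (Theorem 1).
- For the data-independent sampler, we prove a uniform error of $\tilde O(\gamma d/\sqrt{RD_{\max}}+1/R)$. Its leading term is governed by the total number of sampled nodes (Theorem 2).
- We show that $(\gamma^2d)^{1-o(1)}/\epsilon^2$ random graphs can be necessary, even for the Laplacian embeddings of connected simple graphs (Theorem 3).

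Here $\tilde O$ hides logarithmic factors, none of which involves $M$.

## 2 Related Work

In this section, we first review convergence bounds for random features and then describe the earlier ideas on which our proofs build.

### 2.1 Random Features for Distance-Based Kernels

Rahimi and Recht [3] proved uniform convergence of random Fourier features by a union bound over a net. Sriperumbudur and Szabó [4] used chaining to remove the factor $\log(1/\epsilon)$. The D2KE framework [5] carries the net argument over to general metrics. Its EMD versions for documents [6] and graphs [1] have bounds linear in the input size.

To our knowledge, (1) is the best published bound for RGE. Applying the method of [4] to the same nets removes $\log(1/\epsilon)$ but leaves the factor $Md$. We instead replace a parameter count by a norm constraint, a principle familiar from Bartlett's analysis of neural networks [7]. To avoid logarithms we use Talagrand's generic chaining [8].

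### 2.2 Empirical Transport Costs and Lower Bounds

Hundrieser, Staudt and Munk [9] and Portales, Pauwels and Cazelles [10] control empirical transport costs through the entropy of dual potentials. The bias estimate in Appendix A.4 follows this approach. The additional ingredient in Theorem 2 is an inequality for the effect of merging nodes (Lemma 2).

Our lower bound adapts three known ideas. Briët, Dvir and Gopi [11] showed that locally decodable codes yield function classes with slow uniform convergence. Encoding a parity by two crossing paths comes from streaming lower bounds [12]. Babecki and Shiroma [13] realized prescribed eigenbases by weighted graphs. We need a version of their construction for unweighted graphs and the normalized Laplacian.

## 3 Spectral Node Embeddings and Earth Mover's Distance

In this section, we fix the setting and state the standard inequalities that we use. The letters $C,c$ denote positive absolute constants that may change from line to line.

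### 3.1 Graphs as Weighted Point Sets

Let $G$ have $n\ge d$ nodes. Let the columns of $U\in\mathbb R^{n\times d}$ be orthonormal eigenvectors for the $d$ smallest eigenvalues of its normalized Laplacian. As in [1], node $i$ is embedded at $u_i$, the entrywise absolute value of row $i$ of $U$, and has weight $t_i$ proportional to its degree. This gives a probability measure $\mu_G=\sum_it_i\delta_{u_i}$. Since $UU^\top$ is an orthogonal projection of rank $d$,

$$\|u_i\|\le1\ \text{ for all } i,\qquad \sum_i\|u_i\|^2\le d. \tag{2}$$

Let $\mathcal X$ be the set of all finitely supported probability measures on $\mathbb R^d$ whose atoms satisfy (2), with arbitrary weights. Let $\mathcal X_M$ consist of those with at most $M$ atoms, and put $\mathcal X_\infty=\mathcal X$.

### 3.2 The Kernel and Its Random Approximation

We write $W$ for the EMD with Euclidean ground distance, which is the setting of the theorem in [1]. A *random graph* $\omega$ is a finitely supported probability measure on $\mathbb R^d$, drawn from a distribution $p$. For $\gamma>0$, define

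$$f_{\mu,\nu}(\omega)=e^{-\gamma W(\mu,\omega)-\gamma W(\nu,\omega)},\qquad k(\mu,\nu)=\mathbb E f_{\mu,\nu}(\omega).$$

For independent $\omega_1,\dots,\omega_R\sim p$, the error of RGE is

$$\Delta_R(\mu,\nu)=k(\mu,\nu)-\frac1R\sum_{r=1}^Rf_{\mu,\nu}(\omega_r),\qquad S_M=\sup_{\mu,\nu\in\mathcal X_M}|\Delta_R(\mu,\nu)|.$$

The triangle inequality gives

$$\|f_{\mu,\nu}-f_{\mu',\nu'}\|_\infty\le\gamma\big(W(\mu,\mu')+W(\nu,\nu')\big).\tag{3}$$

In particular, $\Delta_R$ is continuous, and $S_M$ is measurable by separability.

### 3.3 Probabilistic Tools

The following facts are standard [14, 15, 16]. The $\sigma_r$ are independent uniform signs. The *deviation* of a function class is the supremum, over the class, of the absolute difference between the mean and the average over $R$ i.i.d. samples.

**(T1) Bounded differences.** Suppose that changing the $i$th independent argument of $F$ changes $F$ by at most $c_i$, and $\sum_ic_i^2\le v$. Then $\Pr(|F-\mathbb EF|>x)\le2e^{-2x^2/v}$. For $N$ such functions, $\mathbb E\max|F-\mathbb EF|\le C\sqrt{v\log 2N}$.

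**(T2) Dudley's bound.** Suppose that a class of $[-1,1]$-valued functions has $\eta$-covers of size at most $e^{H(\eta)}$ in $L_2(Q)$ for every finitely supported $Q$. For $0\le\alpha\le1$, its expected deviation is at most $C\alpha+CR^{-1/2}\int_\alpha^1\sqrt{1+H(\eta)}\,d\eta$.

**(T3) Dual Sudakov inequality.** Let $|\cdot|_*$ be a seminorm on a Euclidean space and let $g$ be standard Gaussian. A subset of the Euclidean ball of radius $r$ that is $\eta$-separated in $|\cdot|_*$ has log-cardinality at most $Cr^2(\mathbb E|g|_*)^2/\eta^2$.

**(T4) Rademacher averages.** For bounded $A\subset\mathbb R^R$, let $Z(A)=\sup_{x\in A}|\sum_r\sigma_rx_r|$. The expected deviation of a class is at most $2\,\mathbb EZ(A)/R$, where $A$ is its set of sample value vectors. Applying to every coordinate a $\gamma$-Lipschitz function that vanishes at $0$ multiplies $\mathbb EZ(A)$ by at most $2\gamma$. For fixed $A$ and $q\ge2$, Kahane's inequality gives $(\mathbb EZ(A)^q)^{1/q}\le C\sqrt q\,\mathbb EZ(A)$.

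**(T5) Talagrand's inequality.** For a class of $[0,1]$-valued functions with variances at most $v$, the deviation $S$ satisfies, with probability at least $1-\delta$,
$$S\le C\Big(\mathbb ES+\sqrt{v\log(1/\delta)/R}+\log(1/\delta)/R\Big).$$

## 4 Size-Free Convergence of Random Graph Embeddings

In this section, we first treat arbitrary distributions of random graphs, then obtain a faster rate for the data-independent sampler, and finally prove the lower bound. The lemmas and propositions are proved in Appendix A.

### 4.1 Convergence for Arbitrary Distributions

We begin with a sequence of coverings of $\mathcal X$ that quantize both positions and weights.

**Lemma 1.** *There are maps $\pi_0,\pi_1,\dots$ from $\mathcal X$ to finitely supported probability measures, with $\pi_0\mu=\delta_0$, such that:*

*(a) $\log|\pi_j\mathcal X|\le Cd2^j$ for all $j$, and $\sum_{j\ge0}2^{j/2}W(\mu,\pi_j\mu)\le C\sqrt d$ for all $\mu\in\mathcal X$.*

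*(b) If $2^j\ge2M$, then $\log|\pi_j\mathcal X_M|\le CMd\log(2^j/M)$, and $W(\mu,\pi_j\mu)\le8\sqrt{dM}\,2^{-j}$ for all $\mu\in\mathcal X_M$.*

The dependence on $d$ improves if distances to random graphs need only be preserved in mean square.

**Proposition 1.** *Let $Q$ be a finitely supported distribution of random graphs. For $0<\eta\le1$, the class $\{W(\mu,\cdot):\mu\in\mathcal X\}$ has an $\eta$-cover in $L_2(Q)$ of log-cardinality at most $Cd\,\eta^{-2}\log(2d/\eta)$. For $\eta\ge1$, one function suffices.*

These coverings give our main theorem.

**Theorem 1.** *Let $p$ be any distribution of random graphs, let $1\le M\le\infty$, and let $\epsilon,\delta\in(0,1/2)$. Put*

$$K_1=Md\log\Big(1+\frac{\gamma^2d}{M}\Big),\qquad K_2=\gamma^2d\,\log^2\frac1\epsilon\,\log\Big(2+\frac{\gamma d}\epsilon\Big),$$

*where $K_1=\gamma^2d^2$ if $M=\infty$. Then $\Pr(S_M\le\epsilon)\ge1-\delta$ whenever*

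$$R\ge\frac C{\epsilon^2}\Big(\min\{K_1,K_2\}+\log\frac1\delta\Big).$$

*Proof.* Changing one random graph changes $S_M$ by at most $1/R$. By (T1), it suffices to show that $\mathbb ES_M\le\epsilon/2$.

*The bound $K_1$ when $M\ge\gamma^2d$.* For $z=(\mu,\nu)$, write $\pi_jz=(\pi_j\mu,\pi_j\nu)$. The pair $(\pi_jz,\pi_{j+1}z)$ takes at most $\exp(Cd2^j)$ values. Let $x\ge1$. By (T1) and a union bound, with probability at least $1-e^{-x}$ we have, for all $j$ and $z$,

$$|\Delta_R(\pi_{j+1}z)-\Delta_R(\pi_jz)|\le C\,\|f_{\pi_{j+1}z}-f_{\pi_jz}\|_\infty\sqrt{\frac{2^j(d+x)}R}.$$

By (3) and Lemma 1(a), the right sides sum to at most $C\gamma\sqrt{d(d+x)/R}$, and $\Delta_R(\pi_jz)\to\Delta_R(z)$. Also $\mathbb E|\Delta_R(\delta_0,\delta_0)|\le R^{-1/2}$. Integrating over $x$ gives

$$\mathbb ES_\infty\le C(1+\gamma d)/\sqrt R .$$

This suffices, because $K_1\ge\gamma^2d^2/2$ when $M\ge\gamma^2d$.

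*The bound $K_1$ when $M<\gamma^2d$.* Put $A=\gamma\sqrt{d/M}>1$. For $\eta\le1$, apply Lemma 1(b) with the least $j$ such that $2^j/M\ge16A/\eta$. By (3), the class $\{f_{\mu,\nu}:\mu,\nu\in\mathcal X_M\}$ has $H(\eta)\le CMd\log(2A/\eta)$. Since $2A\le1+A^2$, (T2) with $\alpha=0$ gives $\mathbb ES_M\le C\sqrt{K_1/R}$.

*The bound $K_2$.* Proposition 1 at radius $\eta/(2\gamma)$ shows that $\{f_{\mu,\nu}:\mu,\nu\in\mathcal X\}$ has

$$H(\eta)\le C\gamma^2d\,\eta^{-2}\log(2+\gamma d/\eta).$$

Taking $\alpha=c\epsilon$ in (T2) gives $\mathbb ES_\infty\le\epsilon/4+C\sqrt{(1+K_2)/R}$. ∎

For graphs we have $d\le M$, so $K_1\le2Md\log(1+\gamma)$. Up to an absolute constant, Theorem 1 is therefore never weaker than (1). Moreover $K_1\le\gamma^2d^2$ for every $M$, so a single draw of random graphs serves graphs of all sizes. The theorem covers both samplers of [1] when they are used with the Euclidean ground distance.

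### 4.2 Faster Convergence for the Data-Independent Distribution

The sampler RGE(RF) of [1] draws a size $D$ uniformly from $\{1,\dots,D_{\max}\}$ and then draws $D$ independent uniform points from a subcube of $[0,1]^d$. We give each point weight $1/D$. In this subsection $p$ has this form, except that the points may follow any fixed distribution $\lambda$ on $[0,1]^d$. Put $L=\log(3dRD_{\max})$.

Merging nodes within distance $\rho$ of the origin changes the EMD by at most $\rho$. The next lemma shows that this change is also insensitive to each individual node of the random graph.

**Lemma 2.** *Let $\mu'$ be obtained from a finitely supported probability measure $\mu$ by moving all atoms of norm at most $\rho$ to the origin. For any random graphs $\omega,\omega'$ at total variation distance $\tau=\frac12\sum_w|\omega(w)-\omega'(w)|$,*

$$\Big|\big[W(\mu,\omega)-W(\mu',\omega)\big]-\big[W(\mu,\omega')-W(\mu',\omega')\big]\Big|\le2\rho\tau .$$

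Applying the lemma at every dyadic radius gives the following estimate.

**Proposition 2.** *Let $g_\mu(\omega)=W(\mu,\omega)-W(\mu,\lambda)$. Then*

$$\mathbb E\sup_{\mu\in\mathcal X}\Big|\sum_{r=1}^R\sigma_rg_\mu(\omega_r)\Big|\le CdL^{5/2}\sqrt{\frac R{D_{\max}}},\qquad \sup_{\mu\in\mathcal X}\mathbb E\,g_\mu(\omega)^2\le\frac{CdL^4}{D_{\max}}.$$

**Theorem 2.** *For this distribution and $\delta\in(0,1/2)$, with probability at least $1-\delta$,*

$$S_\infty\le C\gamma L^3\sqrt{\frac{d\,(d+\log(1/\delta))}{R\,D_{\max}}}+\frac{C\log(1/\delta)}R .$$

*Hence $R=\tilde O\big(\gamma^2d^2/(D_{\max}\epsilon^2)+1/\epsilon\big)$ random graphs suffice for uniform error $\epsilon$.*

*Proof.* The function $h(x)=e^{-\gamma\max(x,0)}$ is $\gamma$-Lipschitz, and

$$f_{\mu,\nu}=h(a+g_\mu+g_\nu),\qquad a=W(\mu,\lambda)+W(\nu,\lambda)\in[0,4\sqrt d].$$

Round $a$ to a grid of mesh $1/(RD_{\max})$, which has at most $e^{CL}$ points. This changes $\Delta_R$ by at most $2\gamma/(RD_{\max})$. Subtracting the constant $h(a)$ does not affect the deviation. By (T4),

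$$\mathbb ES_\infty\le\frac{2\gamma}{RD_{\max}}+\frac2R\,\mathbb E\max_aZ_a,$$

where $a$ runs over the grid and

$$Z_a=\sup_{\mu,\nu\in\mathcal X}\Big|\sum_r\sigma_r\big[h(a+g_\mu(\omega_r)+g_\nu(\omega_r))-h(a)\big]\Big|.$$

Condition on the random graphs. Kahane's inequality with $q=2L$, followed by the contraction inequality in (T4), gives

$$\mathbb E_\sigma\max_aZ_a\le C\sqrt L\,\max_a\mathbb E_\sigma Z_a\le C\gamma\sqrt L\;\mathbb E_\sigma\sup_\mu\Big|\sum_r\sigma_rg_\mu(\omega_r)\Big|.$$

Proposition 2 now yields $\mathbb ES_\infty\le C\gamma dL^3/\sqrt{RD_{\max}}$. It also yields

$$\operatorname{Var}f_{\mu,\nu}\le\gamma^2\,\mathbb E(g_\mu+g_\nu)^2\le C\gamma^2dL^4/D_{\max}.$$

The result follows from (T5). ∎

The rate $(RD_{\max})^{-1/2}$ cannot be improved, even for one pair of graphs. If $f_{\mu,\nu}$ has variance $v>0$ conditional on $D=1$, then its variance is at least $v/D_{\max}$, and so $\mathbb E\Delta_R(\mu,\nu)^2\ge v/(RD_{\max})$. Note that $k$ itself depends on $D_{\max}$. The theorem concerns how well $k$ is approximated and makes no claim about classification accuracy.

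### 4.3 A Nearly Matching Lower Bound

The set $\mathcal X$ is larger than the set of spectral embeddings. To prove a lower bound for actual graphs, we first show that they approximate a rich family of measures.

**Lemma 3.** *Let $x_1,\dots,x_m\in\mathbb R_+^{d-1}$ satisfy $\sum_ix_ix_i^\top\preceq I/4$. Then*

$$\frac12\delta_0+\frac1{2m}\sum_{i=1}^m\delta_{(1/(2\sqrt m),\,x_i)}$$

*is a limit in EMD of measures $\mu_G$ of connected simple graphs whose $d$ smallest normalized Laplacian eigenvalues are simple.*

Next we construct measures whose transport costs decode a Reed–Muller code.

**Proposition 3.** *Let $q$ be a power of two and let $2\le s\le q$ be an integer. Put $N=q^s$ and $n=\lfloor q/s\rfloor^s$. Suppose we are given $4N$ nonnegative unit vectors with pairwise inner products at most $1/20$. Then there exist*

- *measures $\alpha_J$ for $J\subseteq[n]$, each uniform on $2N$ of these vectors,*
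- *measures $\zeta_1,\dots,\zeta_n$, each uniform on a list of $2N$ nonnegative vectors of norm at most $2$, and*
- *numbers $\ell_1,\dots,\ell_n\in[0,2]$,*

*such that $W(\alpha_J,\zeta_i)=\ell_i$ if $i\notin J$, and $W(\alpha_J,\zeta_i)\ge\ell_i+1/(5q)$ if $i\in J$.*

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\gamma\ge1$, $K=\gamma^2d\ge C_0$ and $d\ge C_0\log K$, and put*

$$\Lambda=\exp\big(C_0\sqrt{\log K\log\log K}\big).$$

*There is a distribution $p$ of random graphs with equally weighted nodes in $[0,1]^d$ for which the following holds. Whenever $\epsilon\le1/\Lambda$ and $R\le K/(\Lambda\epsilon^2)$, with probability at least $1/2$ some connected simple graph $G$ has $|\Delta_R(\mu_G,\mu_G)|>\epsilon$.*

*Proof.* Split $40h$ coordinates into $h$ groups of $40$. Choose one coordinate uniformly from each group and normalize the indicator vector. By Hoeffding's inequality, two independent such vectors have inner product above $1/20$ with probability at most $e^{-h/800}$. For $h=\lceil C\log K\rceil$, there are thus at least $4K$ nonnegative unit vectors in $\mathbb R^{40h}$ with pairwise inner products at most $1/20$.

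The space $\mathbb R^{d-1}$ contains $b=\lfloor(d-1)/(40h)\rfloor\ge cd/\log K$ disjoint blocks of $40h$ coordinates. Let $s=\lceil\sqrt{\log K/\log\log K}\,\rceil$, and let $q$ be the largest power of two with $N=q^s\le\gamma^2b/2$. For large $C_0$ we have $2\le s\le q$, and

$$n=\lfloor q/s\rfloor^s\ge\Big(\frac q{2s}\Big)^s\ge\frac{\gamma^2b}{2(4s)^s}.$$

Since $q\le K^{1/s}$, it follows that

$$q\le e^{\sqrt{\log K\log\log K}},\qquad n/q^2\ge Ke^{-C\sqrt{\log K\log\log K}}.\tag{4}$$

Choose $4N$ vectors of the above kind, with at most $\lceil4N/b\rceil\le4\gamma^2$ in each block. Bounding each block by its trace gives $\sum vv^\top\preceq4\gamma^2I$. Apply Proposition 3 to these vectors.

For a measure $\alpha$ on $\mathbb R^{d-1}$, let $\alpha^*$ be the equal mixture of $\delta_0$ and the image of $\alpha$ under

$$v\mapsto\Big(\frac1{2\sqrt{2N}},\ \frac v{4\gamma}\Big).$$

By Lemma 3, every $\alpha_J^*$ is a limit of measures of connected simple graphs. Each $\zeta_i^*$ is uniform on a list of $4N$ points of $[0,1]^d$. By Kantorovich–Rubinstein duality, the EMD depends only on the difference of its arguments, so

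$$W(\alpha_J^*,\zeta_i^*)=W(\alpha_J,\zeta_i)/(8\gamma).$$

Let $p$ draw $\zeta_i^*$ for a uniform index $i\in[n]$. Let $\hat p_i$ be the empirical frequency of $i$. Put $J=\{i:\hat p_i>1/n\}$ and $\tau=\sum_{i\in J}(\hat p_i-1/n)$. Then

$$\Delta_R(\alpha_J^*,\alpha_J^*)-\Delta_R(\alpha_\emptyset^*,\alpha_\emptyset^*)=\sum_{i\in J}\Big(\hat p_i-\frac1n\Big)\big(e^{-\ell_i/4}-e^{-W(\alpha_J,\zeta_i)/4}\big)\ge\frac{c\tau}q .\tag{5}$$

If $R\le n/2$, then $\tau\ge1/2$. Otherwise the binomial variable $R\hat p_i$ has variance $v\ge R/(2n)\ge1/4$ and fourth central moment at most $3v^2+v\le7v^2$. By Hölder's inequality, its mean absolute deviation is at least $\sqrt{v/7}$. Hence $\mathbb E\tau\ge c\sqrt{n/R}$. By (T1), $\tau\ge\mathbb E\tau/2$ with probability at least $1-2e^{-cn}\ge1/2$.

With probability at least $1/2$, one of the two errors in (5) therefore has absolute value at least $(c/q)\min\{1,\sqrt{n/R}\}$. By (4), this exceeds $\epsilon$ when $C_0$ is large. By (3), the strict inequality persists for a sufficiently close measure $\mu_G$. ∎

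In this range of parameters, Theorems 1 and 3 determine the worst-case number of random graphs as $\gamma^2d/\epsilon^2$, up to a factor $(\gamma^2d)^{o(1)}$ and logarithms of $1/\epsilon$. In particular, a bound that holds for all graph sizes and all $p$ cannot be both polynomial in $d$ and logarithmic in $\gamma$.

## 5 Conclusion and Future Work

We have shown that RGE converges uniformly over graphs of all sizes, with a nearly optimal number of features that does not depend on the size of the random graphs either. For the data-independent sampler, the leading term of the error decreases with the total number of sampled nodes. Several questions remain: i) whether the factor $d^2$ in Theorem 2 can be reduced to $d$; ii) what the optimal power of $\gamma$ is for fixed $d$, which Theorem 3 does not cover; iii) how the bounds change for the label-dependent ground distance that [1] also uses in its experiments.

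## Appendix A: Proofs of the Lemmas and Propositions

### A.1 Proof of Lemma 1

List the distinct atoms of $\mu$ by decreasing norm, and pad the list with atoms of weight zero at the origin. For $l\ge0$, block $l$ consists of the indices $2^l\le i<2^{l+1}$. By (2), its atoms have norm at most $r_l=\sqrt{d2^{-l}}$.

Let $a_l$ be the mass of block $l$. Let $b_l$ be the least element of $\{1,1/2,\dots,2^{-l}\}$ that is at least $a_l$. Then $\sum_lb_l\le\sum_l(2a_l+2^{-l})\le4$.

We define $\pi_j\mu$ as follows. In each block $l<j$, round every weight down to a multiple of $b_l2^{-j}$. Move every atom of that block to a nearest point of a fixed $2^{l-j}r_l$-net of the ball of radius $r_l$. The net can be chosen with at most $(3\cdot2^{j-l})^d$ points. Send the rounded-off mass, and all blocks $l\ge j$, to the origin.

A block $l<j$ costs at most $2^lb_l2^{-j}r_l+a_l2^{l-j}r_l$, and a block $l\ge j$ costs at most $a_lr_l$. Hence

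$$W(\mu,\pi_j\mu)\le2\sum_{l:\,a_l>0}b_lr_l\min\{1,2^{l-j}\}.\tag{6}$$

Since $\sum_j2^{j/2}\min\{1,2^{l-j}\}\le C2^{l/2}$, the series in (a) is at most $C\sqrt d\sum_lb_l\le C\sqrt d$.

A rounded block $l<j$ is specified by $b_l$, by $2^l$ nonnegative integers with sum at most $2^j$, and by $2^l$ net points. The number of possibilities is at most

$$(l+1)\binom{2^j+2^l}{2^l}(3\cdot2^{j-l})^{d2^l}\le\exp\big(Cd\,2^l(j-l)\big).$$

As $\sum_{l<j}2^l(j-l)\le2^{j+1}$, this proves (a).

For $\mu\in\mathcal X_M$, only blocks with $2^l\le M$ have positive mass. If $2^j\ge2M$, then $\sum_{2^l\le M}2^l(j-l)\le CM\log(2^j/M)$, and the right side of (6) is at most $8\sqrt{dM}\,2^{-j}$. This proves (b). ∎

### A.2 Proof of Proposition 1

For $\eta\ge1$, the function $W(\delta_0,\cdot)$ suffices by (2). Assume from now on that $\eta\le1$.

*Linearizing the ground distance.* By Schoenberg's theorem [17], there is a map $\Phi$ from $\mathbb R^d$ to a Hilbert space with $\Phi(0)=0$ and $\|\Phi(x)-\Phi(w)\|^2=\|x-w\|$. Thus $\|x-w\|=\|x\|+\|w\|-2\langle\Phi(x),\Phi(w)\rangle$. For $\|x\|\le1$ and $w\in\mathbb R^d$, put

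$$\Psi(x)=(\Phi(x),\|x\|,x,\|x\|^2),\qquad y(w)=\begin{cases}(-2\Phi(w),1,0,0),&\|w\|\le2,\\ (0,0,-2w,1)/\|w\|,&\|w\|>2.\end{cases}$$

Then $\|\Psi(x)\|\le2$ and $\|y(w)\|\le3$. For $x,x'$ in the unit ball,

$$\big|\|x-w\|-\|x'-w\|\big|\le|\langle\Psi(x)-\Psi(x'),y(w)\rangle|.\tag{7}$$

For $\|w\|\le2$ this is an equality. For $\|w\|>2$, divide the difference of the squared distances by $\|x-w\|+\|x'-w\|\ge\|w\|$.

*Reduction to finitely many types.* Move all atoms of norm at most $\eta$ to the origin. At most $m=\lceil d/\eta^2\rceil$ other atoms remain. Round their weights down to multiples of $\eta/m$ and send the excess to the origin. These steps cost at most $2\eta$.

For each remaining atom $u_i$, let $\rho_i$ be the power of two with $\|u_i\|\le\rho_i<2\|u_i\|$. The *type* of the reduced measure is its list of weights and radii $\rho_i$. There are at most $\exp(Cm\log(2m/\eta))$ types.

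*Covering one type.* To a reduced measure of a fixed type, associate $\xi=(\rho_i\Psi(u_i/\rho_i))_i$. By (2), $\|\xi\|^2\le4\sum_i\rho_i^2\le16d$.

Two measures $\mu,\mu'$ of this type have the same feasible transport matrices to any $\omega$. Rescaling (7) therefore gives

$$|W(\mu,\omega)-W(\mu',\omega)|\le\int\max_i|\langle\xi_i-\xi_i',y(w/\rho_i)\rangle|\,d\omega(w).$$

By Jensen's inequality, the $L_2(Q)$ distance between $W(\mu,\cdot)$ and $W(\mu',\cdot)$ is at most $|\xi-\xi'|_*$, where

$$|\xi|_*^2=\iint\max_i\langle\xi_i,y(w/\rho_i)\rangle^2\,d\omega(w)\,dQ(\omega).$$

Only finitely many vectors $y(w/\rho_i)$ occur, so we may project each $\xi_i$ onto their span. For a standard Gaussian $g$, the integrand is the largest square of at most $m$ centered Gaussians of variance at most $9$. Hence $\mathbb E|g|_*^2\le C\log2m$.

By (T3), a maximal $\eta$-separated set of the vectors $\xi$ has log-cardinality at most $Cd\,\eta^{-2}\log2m$. The union over all types gives a $3\eta$-cover of the required size. Replacing $\eta$ by $\eta/3$ completes the proof. ∎

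### A.3 Proof of Lemma 2

Index the columns of all transport matrices by the union of the supports of $\omega$ and $\omega'$. Let $T$ be optimal for $(\mu,\omega)$ and let $T'$ be optimal for $(\mu',\omega')$. Add the rows of $T$ that belong to moved atoms into a single row $0$. This gives a plan $\bar T$ for $(\mu',\omega)$.

View $T'-\bar T$ as a flow on the bipartite graph of rows and columns. A positive entry flows from its row to its column, and a negative entry flows the other way. Every row is balanced, and column $w$ has net inflow $\omega'(w)-\omega(w)$. By flow decomposition [18], this flow is a nonnegative combination of directed cycles and simple directed paths, where the paths join columns and have total weight $\tau$.

Let $P$ be the signed matrix of the paths. Its row sums vanish, and its column sums are $\omega'-\omega$. Each entry lies between $0$ and the corresponding entry of $T'-\bar T$. Thus $\bar T+P\ge0$, and $T'-P$ is a plan for $(\mu',\omega)$. A simple path visits row $0$ at most once, so

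$$\sum_w|P_{0w}|\le2\tau.\tag{8}$$

We lift $P$ to a matrix $\tilde P$ on the rows of $T$. On unmoved rows, set $\tilde P=P$. In each column with $P_{0w}<0$, withdraw total mass $|P_{0w}|\le\bar T_{0w}$ from the entries of $T$ in the moved rows. Reassign the mass freed in each row to the columns with $P_{0w}>0$, so that column $w$ receives $P_{0w}$ in total. This is possible because $\sum_wP_{0w}=0$.

Then $T+\tilde P$ is a plan for $(\mu,\omega')$. In column $w$, the entries of $\tilde P$ in the moved rows have a common sign and add up to $P_{0w}$.

For a moved atom $u$, we have $|\|u-w\|-\|w\||\le\rho$. By (8), the signed cost of $\tilde P$ exceeds that of $P$ by at most $2\rho\tau$. Adding the costs of $T+\tilde P$ and $T'-P$ gives

$$W(\mu,\omega')+W(\mu',\omega)\le W(\mu,\omega)+W(\mu',\omega')+2\rho\tau.$$

Exchanging $\omega$ and $\omega'$ gives the opposite inequality. ∎

### A.4 Proof of Proposition 2

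Let $\lambda_D$ be the empirical measure of $D$ independent points from $\lambda$, and put $\beta_D(\mu)=\mathbb Eg_\mu(\lambda_D)$. Let $D_r$ be the size of $\omega_r$. We split the sum as

$$\sum_r\sigma_rg_\mu(\omega_r)=\sum_r\sigma_r\beta_{D_r}(\mu)+X(\mu),$$

where

$$X(\mu)=\sum_r\sigma_r\big(W(\mu,\omega_r)-\mathbb E[W(\mu,\omega_r)\mid D_r]\big).$$

*Size of the bias.* Fix $\mu=\sum_it_i\delta_{u_i}$. Kantorovich duality gives, for any probability measure $\omega$ on the cube,

$$W(\mu,\omega)=\sup_{s:\,\min_is_i=0}\Big\{\int\psi_s\,d\omega-\sum_it_is_i\Big\},\qquad\psi_s(w)=\min_i(\|u_i-w\|+s_i).$$

Hence $|g_\mu(\lambda_D)|\le\sup_s|\int\psi_s\,d(\lambda_D-\lambda)|$. The functions $\psi_s(w)-\|w\|$ take values in $[-1,1]$. Truncating the $s_i$ at $2$ does not change them.

Moving the atoms of norm at most $\eta\le1$ to the origin changes $\psi_s$ by at most $\eta$. The resulting function depends on at most $d/\eta^2+1$ parameters in $[0,2]$. Rounding these shows that the class has sup-norm entropy at most $Cd\,\eta^{-2}\log(2/\eta)$.

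Apply (T2) with $D$ samples and $\alpha=D^{-1/2}$. The function $\|w\|$ contributes at most $\sqrt{d/D}$, so

$$\beta_D(\mu)\le C\sqrt{d/D}\,\log^{3/2}(2D).\tag{9}$$

Changing one point changes $g_\mu(\lambda_D)$ by at most $\sqrt d/D$, so its variance is at most $Cd/D$ by (T1). Since $\mathbb E[1/D]\le CL/D_{\max}$, the second assertion of the proposition follows.

*The bias term.* The function $W(\mu,\cdot)$ is convex, and $\lambda_{D+1}$ is the average of its leave-one-out empirical measures. By Jensen's inequality, $\beta_D(\mu)$ is nonnegative and nonincreasing in $D$.

Condition on the sizes, and order the $R_j$ indices with $2^j\le D_r<2^{j+1}$ by size. By summation by parts, the absolute value of their contribution is at most $\beta_{2^j}(\mu)$ times the largest absolute partial sum of their signs. That maximum does not depend on $\mu$, and its expectation is at most $2\sqrt{R_j}$ by Doob's inequality.

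We have $\mathbb ER_j\le2^jR/D_{\max}$, and at most $CL$ values of $j$ occur. By (9),

$$\mathbb E\sup_\mu\Big|\sum_r\sigma_r\beta_{D_r}(\mu)\Big|\le C\sqrt d\,L^{5/2}\sqrt{R/D_{\max}}.\tag{10}$$

*The centered term.* Put $j_*=\lceil\log_2(RD_{\max})\rceil$ and $\eta=2^{-j_*}$. Move the atoms of $\mu$ of norm at most $\eta$ to the origin. At most $d/\eta^2$ others remain. Round their coordinates toward zero to multiples of $\eta/\sqrt d$. Round their weights down to multiples of $\eta^3/d$, and send the excess to the origin. These operations preserve (2).

For $0\le j\le j_*$, let $\mu^j$ be obtained from this rounded measure by moving all atoms of norm at most $2^{-j}$ to the origin. Then $\mu^0=\delta_0$ and $W(\mu,\mu^{j_*})\le4\eta$. The measure $\mu^{j+1}$ has at most $d4^{j+1}$ nonzero atoms, so it takes at most $\exp(Cd^24^jL)$ values. It also determines $\mu^j$.

Condition on the signs and the sizes, and put $V=\sum_r1/D_r$. The increment $X(\mu^{j+1})-X(\mu^j)$ is a centered function of the independent nodes of all the random graphs. By Lemma 2, changing one node of $\omega_r$ changes it by at most $2^{1-j}/D_r$. The squares of these bounds sum to $4^{1-j}V$. By (T1), conditionally,

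$$\mathbb E\max_\mu|X(\mu^{j+1})-X(\mu^j)|\le C\sqrt{4^{-j}V\cdot d^24^jL}=Cd\sqrt{LV}.$$

Moreover $\mathbb E|X(\delta_0)|\le\sqrt{dV}$ conditionally, and $|X(\mu)-X(\mu^{j_*})|\le8\eta R\le8/D_{\max}$. Sum over the $j_*\le CL$ increments and use $\mathbb EV\le CLR/D_{\max}$ to obtain

$$\mathbb E\sup_\mu|X(\mu)|\le CdL^2\sqrt{R/D_{\max}}.$$

Together with (10), this proves the first assertion. ∎

### A.5 Proof of Lemma 3

Form a matrix $Y$ whose first $2m$ rows are the vectors $\pm\sqrt2\,x_i$. Its other $2(d-1)$ rows are the rows of $(I/2-2\sum_ix_ix_i^\top)^{1/2}$ and their negatives. Then $Y^\top Y=I$.

Fix $\theta\in(0,1)$. Let $a$ be the probability vector equal to $(1-\theta)/(2m)$ on the first $2m$ rows and to $\theta/(2d-2)$ on the others. Its entrywise square root satisfies $Y^\top\sqrt a=0$. For small $\kappa\in(0,1)$, the matrix

$$F=\sqrt a\sqrt a^{\,\top}+\kappa\,Y\operatorname{diag}(1/2,\dots,1/d)\,Y^\top$$

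has positive entries. Its $d$ largest eigenvalues are positive and simple. Their eigenvectors are $\sqrt a$ and the columns of $Y$, in this order.

For a large integer $T$, put $n_{ij}=\lceil T\sqrt{a_ia_j}\,F_{ij}\rceil$. Build a graph with one *hub* for each row of $Y$. Join distinct hubs $i,j$ by $n_{ij}$ paths of length two through new nodes, and attach $n_{ii}$ leaves to hub $i$. The graph is simple, connected and bipartite. Since $F\sqrt a=\sqrt a$, hub $i$ has degree $c_i=\sum_jn_{ij}=Ta_i+O(1)$ as $T\to\infty$.

Let $B$ be the block of the normalized adjacency matrix with hubs as rows and the other nodes as columns. Direct computation gives

$$BB^\top=\frac12\Big(I+\Big[\frac{n_{ij}}{\sqrt{c_ic_j}}\Big]_{i,j}\Big)\longrightarrow\frac12(I+F).$$

For large $T$, the $d$ largest eigenvalues $s^2$ of $BB^\top$ are therefore simple and exceed $1/2$. Their unit eigenvectors $v$ converge, up to sign, to $\sqrt a$ and the columns of $Y$. The $d$ smallest eigenvalues of the normalized Laplacian are the numbers $1-s$, with unit eigenvectors $(v,B^\top v/s)/\sqrt2$.

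Every column of $B$ has at most two nonzero entries, each of size $O(T^{-1/2})$. The embeddings of the non-hubs thus tend to zero uniformly. Their total weight is exactly $1/2$. The weight of hub $i$ tends to $a_i/2$, and its embedding tends to $(\sqrt{a_i},|Y_i|)/\sqrt2$, where $Y_i$ is row $i$ of $Y$. Letting $T\to\infty$ and then $\theta\to0$ gives the stated measure. ∎

### A.6 Proof of Proposition 3

*Probes.* Let $A$ be a nonempty set of at most four of the given vectors. Its Gram matrix is $I+E$, where $E$ is entrywise nonnegative with row sums at most $3/20$. The solution of $(I+E)c=\mathbf 1$ has $\|c\|_\infty\le20/17$. From $c=\mathbf 1-Ec$ we get first $c>0$ and then $c\le\mathbf 1$.

Call $w=\sum_{v\in A}c_vv$ the *probe attached to $A$*. It is nonnegative, and $\|w\|^2=\sum_vc_v\le4$. Its inner product is $1$ with each vector in $A$ and at most $1/5$ with each other given vector. Thus all vectors in $A$ lie at the same distance

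$$\ell(w)=\sqrt{\|w\|^2-1}\le\sqrt3$$

from $w$. All other given vectors lie at distance at least $\sqrt{\ell(w)^2+8/5}\ge\ell(w)+2/5$.

*The code.* Choose $H\subset\mathbb F_q$ of size $\lfloor q/s\rfloor$ and identify $[n]$ with $H^s$. For $J\subseteq H^s$, let $P_J$ be the polynomial of degree less than $|H|$ in each variable that equals the indicator of $J$ on $H^s$. Its total degree is at most $q-s\le q-2$. Since $\sum_{x\in\mathbb F_q}x^j=0$ for $0\le j\le q-2$, the sum of $P_J$ over every affine line in $\mathbb F_q^s$ vanishes.

Fix an additive map $\varphi:\mathbb F_q\to\mathbb F_2$ with $\varphi(1)=1$, and put $\chi_J=\varphi\circ P_J$. For $i\in H^s$ and every line $\mathcal L$ through $i$,

$$\sum_{z\in\mathcal L\setminus\{i\}}\chi_J(z)=\mathbf 1[i\in J]\quad\text{in }\mathbb F_2.\tag{11}$$

*The measures.* Label the given vectors by $(z,a,b)\in\mathbb F_q^s\times\mathbb F_2\times\mathbb F_2$. Let $\alpha_J$ be uniform on the $2N$ vectors with $a+b=\chi_J(z)$.

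To define $\zeta_i$, take two copies of the probe attached to the four vectors $(i,*,*)$. For each line through $i$, list its other points as $z_1,\dots,z_{q-1}$. Add one probe for each pair $(j,a)\in\{0,\dots,q-1\}\times\mathbb F_2$, omitting $(0,1)$ and $(q-1,0)$. Probe $(j,a)$ is attached to the vectors $(z_j,*,a)$ if $j\ge1$, and to the vectors $(z_{j+1},a,*)$ if $j\le q-2$.

This gives $2N$ probes in total. Let $\zeta_i$ be uniform on them, and let $\ell_i$ be the average of their values $\ell(w)$. Every plan from $\alpha_J$ to $\zeta_i$ costs at least $\ell_i$ plus $2/5$ times the mass that it moves between unattached pairs. A plan that uses only attached pairs costs exactly $\ell_i$.

*The transport cost.* On one line through $i$, view each atom $(z_j,a,b)$ of $\alpha_J$ as an edge from $(j-1,a)$ to $(j,b)$. The probes attached to this atom are exactly its endpoints that were not omitted. The edges form two disjoint paths with $q-1$ edges each. By (11), the path starting at $(0,a)$ ends at $(q-1,\,a+\mathbf 1[i\in J])$.

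If $i\notin J$, each path has exactly one omitted endpoint. Its edges can therefore be matched bijectively to attached probes. The two atoms of the form $(i,*,*)$ are matched to the two initial probes. Hence $W(\alpha_J,\zeta_i)=\ell_i$.

If $i\in J$, one path on each line has both endpoints omitted. Its $q-1$ atoms are attached to only $q-2$ probes, so every plan sends mass at least $1/(2N)$ from these atoms to unattached probes. There are $(N-1)/(q-1)\ge N/q$ lines through $i$, and these sets of atoms are disjoint. Hence

$$W(\alpha_J,\zeta_i)\ge\ell_i+\frac25\cdot\frac Nq\cdot\frac1{2N}=\ell_i+\frac1{5q}.\qquad∎$$
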